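# THE LOG-EXPONENTIAL REGULARIZATION AND POINTWISE M-STATIONARITY FOR OPTIMAL CONTROL OF UNIFORMLY ELLIPTIC BELLMAN EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mathematical programs with a continuum of vertical complementarity constraints, given by a Bellman equation with finitely many uniformly elliptic operators on a smooth bounded domain in $\mathbb R^n$, $n\ge2$. The operators have Hölder coefficients and may have different principal parts. The control lies in a closed convex subset of a separable Banach space and enters the right-hand sides in $L^q$, $q>n$. We prove that every local minimizer is M-stationary in the pointwise almost everywhere sense, and that the active branch allowed to carry a negative multiplier can be prescribed at each point. This follows from an exact characterization of B-stationarity by multipliers. We also prove that strong limits of inexact KKT points of the log-exponential regularization are pointwise C-stationary. No constraint qualification is needed. Finitely many joint inequality constraints on state and control may be added, and the results then hold in Fritz John form.

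*Key words and phrases.* Vertical complementarity constraints, Bellman equation, log-exponential regularization, inexact KKT points, B-/C-/M-stationarity.

## 1. Introduction

We consider the following mathematical program with vertical complementarity constraints (MPVCC) in function space:
$$
\begin{aligned}
\min\quad & f(y,u)\\
\text{s.t.}\quad & \min\{A_1y-r_1(u),\dots,A_ly-r_l(u)\}=0\ \text{ a.e. in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\\
& g_i(y,u)\le 0\quad \forall\, i=1,\dots,m,\qquad u\in U_{ad}.
\end{aligned}\tag{1}
$$
Here $A_1,\dots,A_l$ are uniformly elliptic operators of second order, and $U_{ad}$ is closed and convex. The vertical constraint is a Bellman equation, so (1) describes a Stackelberg game. The leader chooses the running rewards $r_j(u)$, the follower switches between $l$ diffusions until leaving $\Omega$, and $y$ is the follower's value function. After a change of sign, (1) also covers the equation $-\Delta y+\max(0,y)=u$ of [2], with controls in $L^q$, $q>n$.

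In finite dimensions, stationarity concepts for MPVCC go back to Scheel and Scholtes [19] and Liang and Lin [12]. The log-exponential regularization was applied to MPVCC in [23]. Pang, Xu and Lv [16] showed that, under MPVCC-MFCQ, limits of its inexact KKT points are C-stationary but need not be M-stationary. A recent augmented Lagrangian method appears in [21]. For finite-dimensional complementarity constraints, Harder [8] used the Poincaré–Miranda theorem to obtain M-multipliers with a prescribed branch. Piecewise M-stationarity is studied in [22].

These results do not transfer directly to function spaces. The C- and M-conditions are nonconvex pointwise restrictions on the multipliers, and approximating multipliers usually converge only weakly. In Lebesgue spaces, the limiting normal cone to the complementarity set gives only weak stationarity [13]. For the obstacle problem, strong stationarity is known for ample controls [14], and versions of C-stationarity follow by regularization [10]. With control constraints, M-stationarity is derived in [20] under an additional convergence assumption on the regularized multipliers. The work closest to ours is that of Harder and Wachsmuth [9], who prove M-stationarity for a special class of complementarity constraints in Lebesgue spaces.

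Problem (1) has a further difficulty. When the $A_j$ have different principal parts, its linearizations are nondivergence operators with merely measurable leading coefficients. The adjoint states are then not strongly compact (Example 2). For $n\ge3$, such an operator need not even have a unique Green operator [15].

We prove three results under assumptions (A1) and (A2) of Section 2.

1. Every local minimizer of (1) has a pointwise M-multiplier. The active branch that may carry a negative component can be prescribed measurably (Corollary 1).
2. A feasible point is B-stationary if and only if it has a C-multiplier $\Gamma\ge-\mu$ for every optimal occupation measure $\mu$ of the follower, started from an explicitly given measure (Theorem 4.4).
3. Every strong limit of inexact KKT points of the log-exponential regularization has a pointwise C-multiplier (Theorem 3.4). The adjoint residual is measured in the total variation norm.

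If $m>0$, the multipliers are of Fritz John type. To our knowledge, these are the first such results for Bellman equations with controlled diffusion. The obstacle problem is not covered, since one of its two operators is not elliptic.

The proofs have two ingredients. The first is that adjoint states may oscillate in size, but their positive and negative parts do not cancel in a weak limit. This is a variant of Bauman's continuity theorem for normalized adjoint solutions [1], and we prove the form needed here. The second is a modified optimality system, which uses the log-exponential weights where the adjoint state is positive and a prescribed policy where it is negative. We solve it by a fixed point theorem. The idea of obtaining a prescribed branch by a fixed point argument is Harder's [8]. His convex combinations of branch multipliers do not provide the compactness needed here, so our construction is different.

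Section 2 contains the assumptions and the stationarity concepts. Section 3 treats the inexact regularization method. Section 4 proves the results on B- and M-stationarity. Section 5 gives examples, and Section 6 concludes.

We write $\|\cdot\|_s$ for the $L^s$ norm and set $n'=n/(n-1)$. The space $C_0(\Omega)$ consists of the continuous functions on $\bar\Omega$ that vanish on $\partial\Omega$. Its dual $\mathcal M$ is the space of finite signed measures on $\Omega$. For vector functions, $\langle\Gamma,\psi\rangle=\sum_j\int_\Omega\Gamma_j\psi_j$, and inequalities are componentwise. We write $p=p^+-p^-$, and $\Lambda_N$ is the unit simplex of $\mathbb R^N$.

## 2. Preliminaries

The following assumptions hold throughout.

**(A1)** $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with smooth boundary, and
$$A_jw=-a_j:D^2w+b_j\cdot\nabla w+c_jw .$$
The coefficients are Hölder continuous on $\bar\Omega$, the matrices $a_j$ are symmetric and uniformly positive definite, and $c_j\ge0$.

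**(A2)** $U$ is a separable Banach space, $U_{ad}\subset U$ is closed and convex, and $n<q<\infty$. The maps $r:U\to L^q(\Omega)^l$ and $f,g_i:C_0(\Omega)\times U\to\mathbb R$ are continuously Fréchet differentiable.

Put $g_0=f$, $Y=W^{2,q}(\Omega)\cap C_0(\Omega)$ and $Aw=(A_1w,\dots,A_lw)$. A *policy* is a measurable map $\pi:\Omega\to\Lambda_l$, and we write $A^\pi=\sum_j\pi_jA_j$. We use the following known results. The constants in (P1) and (P2) do not depend on $\pi$.

**(P1)** [6, Theorem 9.1, Corollary 9.29] Let $D\subset\Omega$ be open and $w\in W^{2,q}(\Omega)$. If $A^\pi w\ge0$ in $D$ and $w\ge0$ on $\partial D$, then $w\ge0$ in $D$. Moreover, for some $\gamma>0$,
$$\|w\|_{C^{0,\gamma}(\bar\Omega)}\le C\|A^\pi w\|_n\quad\forall\, w\in Y.$$

**(P2)** [6, Corollary 9.25] If $w\in Y$ satisfies $w\ge0$ and $A^\pi w=0$ in $B(z,2\rho)\subset\Omega$, then $\sup_{B(z,\rho)}w\le C\inf_{B(z,\rho)}w$.

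**(P3)** [3] For every $r\in L^q(\Omega)^l$, the equation $\min_j(A_jy-r_j)=0$ has a unique solution $y=S(r)\in Y$.

**(P4)** [18] Let $\beta>0$ be sufficiently small. For every bounded family $(h_\nu)_{\nu\in\Lambda_l}$ in $C^{0,\beta}(\bar\Omega)$, the equation $\inf_{\nu\in\Lambda_l}(A^\nu y-h_\nu)=0$ has a solution in $Y_\beta=C^{2,\beta}(\bar\Omega)\cap C_0(\Omega)$.

We fix such a $\beta$, no larger than the Hölder exponent in (A1). A policy is *regular* if it belongs to $C^{0,\beta}(\bar\Omega)^l$.

**(P5)** [6, Theorems 6.14 and 9.15] For regular $\pi$, the operator $A^\pi$ is an isomorphism $Y\to L^q(\Omega)$ and $Y_\beta\to C^{0,\beta}(\bar\Omega)$.

The maximum principle in (P1) and the statement (P5) also apply to $I+sA^\pi$ with $s>0$.

For regular $\pi$, let $G_\pi=(A^\pi)^{-1}:L^q(\Omega)\to Y$. This operator is positive and depends continuously on $\pi$ in the supremum norm. For $\xi\in\mathcal M$, the *adjoint state* $p=G_\pi^*\xi$ is defined by
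$$\int_\Omega p\,A^\pi w=\langle\xi,w\rangle\quad\forall\, w\in Y. \tag{2}$$
By (P1),
$$\|G_\pi^*\xi\|_{n'}\le C\|\xi\|_{\mathcal M},\qquad |G_\pi^*\xi|\le G_\pi^*|\xi|. \tag{3}$$

For $0\le\sigma\in\mathcal M$, the *occupation measures* started from $\sigma$ form the set
$$\mathcal O(\sigma)=\{\mu\in L^{n'}(\Omega)^l\mid \mu\ge0,\ \langle\mu,Aw\rangle=\langle\sigma,w\rangle\ \ \forall\, w\in Y\}.$$
Those that are *optimal* for $r$ form the set
$$\mathcal O(\sigma;r)=\{\mu\in\mathcal O(\sigma)\mid\langle\mu,AS(r)-r\rangle=0\}.$$
The next lemma is a form of the classical duality for controlled diffusions, cf. [5].

**Lemma 2.1.** *Let $r,\tilde r,d\in L^q(\Omega)^l$ and $0\le\sigma\in\mathcal M$.*

*(i) $\|S(r)-S(\tilde r)\|_{C^{0,\gamma}(\bar\Omega)}\le C\|r-\tilde r\|_n$.*

*(ii) For every policy $\alpha$ there is a function $\zeta\ge0$ with $\zeta\alpha\in\mathcal O(\sigma)$.*

*(iii) The limit $S'(r;d)=\lim_{s\downarrow0}(S(r+sd)-S(r))/s$ exists in $C_0(\Omega)$, uniformly for $d$ in compact sets, and*
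$$\langle\sigma,S'(r;d)\rangle=\max_{\mu\in\mathcal O(\sigma;r)}\langle\mu,d\rangle. \tag{4}$$

**Proof.** (i) Let $F=AS(r)-r$ and $\tilde F=AS(\tilde r)-\tilde r$. At almost every point, $F-\tilde F$ has a nonpositive and a nonnegative component. Hence $\pi\cdot(F-\tilde F)=0$ for some policy $\pi$. This means $A^\pi(S(r)-S(\tilde r))=\pi\cdot(r-\tilde r)$, and (P1) applies.

(ii) Mollification gives regular policies $\alpha^k\to\alpha$ a.e. By (3), along a subsequence, $G^*_{\alpha^k}\sigma\rightharpoonup\zeta\ge0$ in $L^{n'}$. For $w\in Y$ we have $A^{\alpha^k}w\to A^\alpha w$ in $L^n$, so we may pass to the limit in (2).

(iii) Put $V(r)=\langle\sigma,S(r)\rangle$. For $\mu\in\mathcal O(\sigma)$,
$$V(r)=\langle\mu,r\rangle+\langle\mu,AS(r)-r\rangle\ge\langle\mu,r\rangle.$$
Together with (i) and $S(0)=0$, this shows that $\mathcal O(\sigma)$ is bounded. Being closed and convex, it is weakly compact. Applying (ii) to a policy supported on the active indices gives $V(r)=\max_{\mathcal O(\sigma)}\langle\mu,r\rangle$, with $\mathcal O(\sigma;r)$ as the set of maximizers.

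For $\mu\in\mathcal O(\sigma;r)$ and $\mu_s\in\mathcal O(\sigma;r+sd)$,
$$\langle\mu,d\rangle\le (V(r+sd)-V(r))/s\le\langle\mu_s,d\rangle.$$
Weak cluster points of $\mu_s$ as $s\downarrow0$ belong to $\mathcal O(\sigma;r)$. Hence the quotient tends to the right side of (4). Dirac measures $\sigma$ give pointwise convergence of the difference quotients of $S$. By (i), these are equicontinuous on $\bar\Omega$ and equi-Lipschitz in $d$, which gives the stated uniformity. $\square$

For a feasible control $u^*$ we use the notation
$$r^*=r(u^*),\quad y^*=S(r^*),\quad F^*=Ay^*-r^*,\quad B=r'(u^*),$$
$$\xi_i=\partial_yg_i(y^*,u^*),\quad \ell_i=\partial_ug_i(y^*,u^*),\quad \mathcal I=\{0\}\cup\{i\ge1\mid g_i(y^*,u^*)=0\}.$$
Let $\Lambda$ be the set of $\lambda=(\lambda_0,\dots,\lambda_m)\in\Lambda_{m+1}$ supported in $\mathcal I$. Put $\xi_\lambda=\sum_i\lambda_i\xi_i$ and $\ell_\lambda=\sum_i\lambda_i\ell_i$.

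**Definition 2.2.** A *multiplier* at $u^*$ is a pair $(\lambda,\Gamma)\in\Lambda\times L^{n'}(\Omega)^l$ such that
$$\langle\Gamma,Aw\rangle=\langle\xi_\lambda,w\rangle\quad\forall\, w\in Y, \tag{5}$$
$$\langle\Gamma,Bh\rangle+\ell_\lambda(h)\ge0\quad\forall\, h\in U_{ad}-u^*, \tag{6}$$
$$\Gamma_jF_j^*=0\ \text{ a.e.},\quad j=1,\dots,l. \tag{7}$$

(i) It is a *C-multiplier* if $\Gamma_i\Gamma_j\ge0$ a.e. for all $i,j$.

(ii) It is an *M-multiplier* if, for a.e. $x$, the vector $\Gamma(x)$ is nonnegative or has only one nonzero component.

(iii) It is an *S-multiplier* if $\Gamma(x)\ge0$ for a.e. $x$ at which at least two components of $F^*(x)$ vanish.

We call $u^*$ C-, M- or S-*stationary* if it has a multiplier of that type with $\lambda_0>0$.

These are the finite-dimensional conditions of [12, 19], imposed at almost every point. Condition (ii) is the one given by the limiting normal cone of the vertical complementarity set [21, Proposition 2.1].

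**Definition 2.3.** We say that *MFCQ* holds at $u^*$ if no C-multiplier has $\lambda_0=0$.

If no inequality $g_i\le0$ is active, in particular if $m=0$, then $\lambda_0=1$ and MFCQ holds for every $U_{ad}$.

**Definition 2.4.** A feasible control $u^*$ is *B-stationary* if
$$\max_{i\in\mathcal I}\big\{\langle\xi_i,S'(r^*;Bh)\rangle+\ell_i(h)\big\}\ge0\quad\forall\, h\in U_{ad}-u^*. \tag{8}$$

By Lemma 2.1, the expression in braces is the directional derivative of $u\mapsto g_i(S(r(u)),u)$. Hence every local minimizer, with respect to the norm of $U$, is B-stationary. For $m=0$, condition (8) says that no feasible direction gives first-order descent. For $m>0$, it is the Fritz John version of this property.

## 3. An inexact log-exponential regularization method

For $t>0$ and $F\in\mathbb R^l$, let
$$\phi(F;t)=-t\ln\sum_{j=1}^l e^{-F_j/t}=\min_{\nu\in\Lambda_l}\Big\{\nu\cdot F+t\sum_j\nu_j\ln\nu_j\Big\}.$$
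The minimum is attained at $\nu(F;t)=\nabla_F\phi(F;t)$, and
$$\phi(F;t)\le\min_jF_j\le\nu(F;t)\cdot F\le\phi(F;t)+t\ln l. \tag{9}$$

Let $r\in C^{0,\beta}(\bar\Omega)^l$. By (P4) and (P1), the equation $\phi(Ay-r;t)=0$ has a unique solution $S_t(r)\in Y_\beta$. By (P5) and the implicit function theorem, $S_t:C^{0,\beta}(\bar\Omega)^l\to Y_\beta$ is continuously differentiable, with
$$S_t'(r)d=G_\nu(\nu\cdot d),\qquad \nu=\nu(AS_t(r)-r;t). \tag{10}$$
See [17] for a study of such regularized equations.

Every $y\in Y$ equals $S(\tilde r)$ with $\tilde r_j=r_j+\min_i(A_iy-r_i)$. Therefore (9) and Lemma 2.1(i) give
$$\|y-S(r)\|_\infty\le C\big(\|\phi(Ay-r;t)\|_n+t\big). \tag{11}$$

To regularize (1), take $t_k\downarrow0$ and $C^1$ maps $r^k:U\to C^{0,\beta}(\bar\Omega)^l$ such that
$$r^k(u^k)\to r(u),\quad (r^k)'(u^k)h^k\to r'(u)h\quad\text{in }L^n\qquad\text{whenever }u^k\to u,\ h^k\to h. \tag{12}$$
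If $r$ is already $C^1$ into $C^{0,\beta}(\bar\Omega)^l$, one may take $r^k=r$. Otherwise one may mollify $r(u)$. Let $NLP(t_k)$ be problem (1) with the Bellman equation replaced by
$$\phi(Ay-r^k(u);t_k)=0.$$

**Definition 3.1.** A pair $(y,u)\in Y_\beta\times U_{ad}$ is an *$\varepsilon$-KKT point* of $NLP(t_k)$ if there are $\lambda_1,\dots,\lambda_m\in\mathbb R$ and $p\in L^{n'}(\Omega)$ with the following properties. Writing $F=Ay-r^k(u)$, $\nu=\nu(F;t_k)$ and $\mathcal L=f+\sum_{i\ge1}\lambda_ig_i$, we require
$$
\begin{aligned}
&\Big|\langle\partial_y\mathcal L(y,u),w\rangle-\int_\Omega pA^\nu w\Big|\le\varepsilon\|w\|_\infty\quad\forall\, w\in Y,\\
&\partial_u\mathcal L(y,u)(v-u)+\langle p\nu,(r^k)'(u)(v-u)\rangle\ge-\varepsilon\|v-u\|\quad\forall\, v\in U_{ad},\\
&\|\phi(F;t_k)\|_n\le\varepsilon,\\
&g_i(y,u)\le\varepsilon,\quad\lambda_i\ge-\varepsilon,\quad|\lambda_ig_i(y,u)|\le\varepsilon,\quad i=1,\dots,m.
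\end{aligned}
$$

The approximate multiplier $p\nu$ is a product of two factors that may both converge only weakly. The next two results control its signs in the limit.

**Lemma 3.2.** *There is $\kappa\in(0,1)$ with the following property. Let $\pi$ be regular, $B(z,2R)\subset\Omega$ and $i\in\mathbb N$. Let $0\le h_1\le h$ be functions in $L^q(\Omega)$ that vanish outside $B(z,2^{-i}R)$. Then $v=G_\pi h$ and $v_1=G_\pi h_1$ satisfy*
$$|v_1(x)v(x')-v_1(x')v(x)|\le\kappa^i\,v(x)v(x')\quad\forall\, x,x'\in\Omega\setminus B(z,R).$$

**Proof.** Suppose that $av\le v_1\le bv$ on $\Omega\setminus B(z,\rho)$, where $2^{-i}R\le\rho\le R/2$. For $\rho=2^{-i}R$, this holds with $a=0$ and $b=1$.

The functions $v$, $v_1-av$ and $bv-v_1$ are nonnegative solutions of $A^\pi w=0$ in the annulus $\rho<|x-z|<3\rho$. The sphere $|x-z|=2\rho$ is connected because $n\ge2$. By (P2) and a chain of balls, each of the three functions satisfies $\sup w\le H\inf w$ on this sphere, with a uniform constant $H\ge1$.

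Fix a point $x_0$ of the sphere. One of $v_1-av$ and $bv-v_1$, call it $w$, satisfies $w(x_0)\ge(b-a)v(x_0)/2$. Hence
$$w\ge\frac{b-a}{2H^2}\,v$$
on the sphere. Both sides vanish on $\partial\Omega$, so (P1) extends this inequality to $\Omega\setminus B(z,2\rho)$.

Thus doubling $\rho$ allows us to shrink $[a,b]$ by the factor $\kappa=1-1/(2H^2)$. After $i$ steps, $av\le v_1\le bv$ on $\Omega\setminus B(z,R)$ with $b-a=\kappa^i$. The assertion follows. $\square$

**Theorem 3.3.** *Let $\pi^k$ be regular policies and let $\xi^k\rightharpoonup^*\xi$ in $\mathcal M$. Assume that $p^k=G^*_{\pi^k}\xi^k\rightharpoonup p$ in $L^{n'}$. Then*
$$(p^k)^+\rightharpoonup p^+,\qquad (p^k)^-\rightharpoonup p^-\qquad\text{in }L^{n'}.$$
*Moreover, every weak cluster point $\Gamma$ of $p^k\pi^k$ satisfies $\Gamma_i\Gamma_j\ge0$ a.e. for all $i,j$.*

**Proof.** It suffices to prove the convergence along a further subsequence of an arbitrary subsequence. Put
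$$G^kh=G_{\pi^k}h,\qquad T^kh=G_{\pi^k}(\mathbf 1_{\{p^k>0\}}h).$$
By (P1), the Arzelà–Ascoli theorem and a diagonal argument, we may assume that $G^kh\to Gh$ and $T^kh\to Th$ in $C_0(\Omega)$ for all $h\in L^q(\Omega)$. By (P1) again,
$$Gh(x)=\int_\Omega K_xh,\qquad Th(x)=\int_\Omega N_xh,$$
where $0\le N_x\le K_x$ and the $K_x$ are bounded in $L^{n'}$.

Fix $x,x'\in\Omega$, and let $z\notin\{x,x'\}$ be a Lebesgue point of $K_x,K_{x'},N_x,N_{x'}$. Choose $R$ with $B(z,2R)\subset\Omega\setminus\{x,x'\}$, and let $h$ be the indicator of $B(z,2^{-i}R)$ divided by its volume. Lemma 3.2 gives, after $k\to\infty$,
$$|Th(x)\,Gh(x')-Th(x')\,Gh(x)|\le\kappa^i\,Gh(x)\,Gh(x').$$
Letting $i\to\infty$, we obtain
$$N_xK_{x'}=N_{x'}K_x\quad\text{a.e.} \tag{13}$$

Let $(x_i)$ be dense in $\Omega$ and put
$$\omega=\frac{\sum_i2^{-i}N_{x_i}}{\sum_i2^{-i}K_{x_i}}\in[0,1],$$
with $0/0=0$. By (13), $N_{x_i}=\omega K_{x_i}$ a.e. for every $i$. Hence $Th=G(\omega h)$ at all points $x_i$, and therefore everywhere by continuity. For $h\in L^q(\Omega)$, it follows that
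$$\int_\Omega(p^k)^+h=\langle\xi^k,T^kh\rangle\to\langle\xi,G(\omega h)\rangle=\lim_k\langle\xi^k,G^k(\omega h)\rangle=\int_\Omega\omega ph .$$
So $(p^k)^+\rightharpoonup\omega p$ and $(p^k)^-\rightharpoonup-(1-\omega)p$. Both limits are nonnegative. This forces $\omega=1$ where $p>0$ and $\omega=0$ where $p<0$, which proves the first assertion.

Along a subsequence, $(p^k)^\pm\pi^k$ converge weakly to nonnegative vector functions whose difference is $\Gamma$ and whose components sum to $p^\pm$. Therefore $\Gamma\ge0$ where $p\ge0$, and $\Gamma\le0$ where $p\le0$. $\square$

**Theorem 3.4.** *Assume (A1), (A2) and (12). Let $t_k\downarrow0$ and $\varepsilon_k\downarrow0$, and let $(y^k,u^k)$ be $\varepsilon_k$-KKT points of $NLP(t_k)$ with $u^k\to u^*$ in $U$. Then $u^*$ is feasible for (1), $y^k\to y^*$ uniformly, and $u^*$ has a C-multiplier. If MFCQ holds, in particular if $m=0$, then $u^*$ is C-stationary.*

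**Proof.** By (11), (12) and Lemma 2.1(i), $y^k\to y^*$ uniformly. Feasibility follows.

Divide $(1,\lambda^k_1,\dots,\lambda_m^k)$ and $p^k$ by $1+\sum_{i\ge1}|\lambda_i^k|$, and denote the results by $\lambda^k$ and $p^k$. Along a subsequence, $\lambda^k\to\lambda\in\Lambda$. Put $F^k=Ay^k-r^k(u^k)$ and $\nu^k=\nu(F^k;t_k)$.

Since $Y$ is dense in $C_0(\Omega)$, the first condition of Definition 3.1 gives $p^k=G^*_{\nu^k}\xi^k$ with $\xi^k\to\xi_\lambda$ in $\mathcal M$. By (3), we may assume that $p^k\nu^k\rightharpoonup\Gamma$ in $L^{n'}$. Passing to the limit gives (5) and (6), and Theorem 3.3 gives the sign condition.

It remains to prove (7). Let $\zeta^k=G^*_{\nu^k}|\xi^k|\ge|p^k|$. Since $F^*=A(y^*-y^k)+F^k+r^k(u^k)-r^*$,
$$\int_\Omega|p^k|\,\nu^k\cdot F^*\le\langle|\xi^k|,y^*-y^k\rangle+\int_\Omega\zeta^k\,\nu^k\cdot F^k+\int_\Omega\zeta^k\,\nu^k\cdot(r^k(u^k)-r^*).$$
The first and third terms tend to zero. By (3) and (9), the second is at most $C(\varepsilon_k+t_k)$. Hence $p^k\nu_j^kF_j^*\to0$ in $L^1$ for every $j$, which proves (7). $\square$

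## 4. A switching strategy that generates M-multipliers

Example 1 below shows that Theorem 3.4 cannot give M-stationarity. We therefore modify the multiplier. Let $\nu$ be the log-exponential weights at a residual $F$ with $\phi(F;t)=0$, and let $\alpha$ be a policy with $\alpha\cdot F^*=0$. Consider
$$\Gamma=p^+\nu-p^-\alpha .$$
Since $F\ge0$ and $F^*\ge0$, (9) gives the pointwise inequality
$$\Gamma\cdot(F-F^*)\le p^+\,t\ln l .$$
This inequality will transfer (8) to the multiplier. To retain the compactness of Theorem 3.3, we approximate $\Gamma$ by regular policies that switch between $\nu$ and $\alpha$. Three lemmas prepare the construction.

**Lemma 4.1.** *For every $0\le\sigma\in\mathcal M$ and $\mu\in\mathcal O(\sigma)$, there are regular policies $\alpha^k$ with $(G^*_{\alpha^k}\sigma)\,\alpha^k\rightharpoonup\mu$ in $L^{n'}$.*

**Proof.** The function
$$W(r)=\langle\sigma,S_1(r)\rangle-\langle\mu,r\rangle=\langle\mu,AS_1(r)-r\rangle$$
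is $C^1$ on $C^{0,\beta}(\bar\Omega)^l$, and it is nonnegative by (9). Ekeland's principle [4] gives a sequence along which $W'\to0$. Let $\alpha^k$ be the log-exponential weights along this sequence. By (10),
$$\langle(G^*_{\alpha^k}\sigma)\alpha^k-\mu,d\rangle\to0\quad\forall\, d\in C^{0,\beta}(\bar\Omega)^l.$$
These $d$ are dense in $L^n(\Omega)^l$, so (3) completes the proof. $\square$

The second lemma is a version of Kato's inequality [11].

**Lemma 4.2.** *Let $\pi$ be regular, let $\xi,\sigma\in\mathcal M$ satisfy $\sigma\ge0$ and $\xi\ge-\sigma$, and put $p=G_\pi^*\xi$. Then*
$$\int_\Omega p^-A^\pi w\le\langle\sigma,w\rangle\quad\text{for all }0\le w\in Y_\beta.$$

**Proof.** For $s>0$, let $E_s=(I+sA^\pi)^{-1}:L^q(\Omega)\to Y$. By the maximum principle, $E_s$ is positive and $E_s1\le1$. By (2),
$$\int_\Omega pv=\int_\Omega pE_sv+s\langle\xi,E_sv\rangle\quad\forall\, v\in L^q(\Omega).$$
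Take $v=\mathbf 1_{\{p<0\}}w$. Since $0\le E_sv\le E_sw$, we obtain
$$\int_\Omega p^-w\le\int_\Omega p^-E_sw+s\langle\sigma,E_sw\rangle.$$
With the identity $w-E_sw=sE_sA^\pi w$, this becomes
$$\int_\Omega p^-E_sA^\pi w\le\langle\sigma,E_sw\rangle. \tag{14}$$

The same identity shows that $E_sv\to v$ uniformly as $s\downarrow0$ for $v\in Y_\beta$. By density, this holds for all $v\in C_0(\Omega)$. For $v\in C(\bar\Omega)$ and a cutoff $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$,
$$|E_s((1-\chi)v)|\le\|v\|_\infty(1-E_s\chi)\to\|v\|_\infty(1-\chi).$$
Hence $E_sv\to v$ boundedly and pointwise in $\Omega$. Apply this to $v=A^\pi w$ and let $s\downarrow0$ in (14). $\square$

Let $\Theta_L$ be the set of $L$-Lipschitz functions $\bar\Omega\to[0,1]$. It is convex and compact in $C(\bar\Omega)$.

**Lemma 4.3.** *Let $0\le\sigma\in\mathcal M$, $\mu\in\mathcal O(\sigma)$ and $M,\varepsilon>0$. Let $\Psi$ be a finite set of nonnegative functions in $L^n(\Omega)^l$. Then there are a regular policy $\alpha$ and a number $L$ with the following property.*

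*Let $\nu$ be a regular policy, $\theta\in\Theta_L$, $\xi\ge-\sigma$ and $\|\xi\|_{\mathcal M}\le M$. Put*
$$\pi=\theta\nu+(1-\theta)\alpha,\qquad p=G_\pi^*\xi,\qquad\Gamma=p\pi.$$
*If $\theta$ maximizes $\theta'\mapsto\int_\Omega\theta'p$ over $\Theta_L$, then*
$$\int_\Omega(1-\theta)p^+\le\varepsilon,\qquad\langle\Gamma+\mu,\psi\rangle\ge-\varepsilon\quad\forall\,\psi\in\Psi. \tag{15}$$

**Proof.** We first claim that for every $\eta>0$ there is $L$ such that
$$\max_{\theta'\in\Theta_L}\int_\Omega\theta'p\ge\int_\Omega p^+-\eta \tag{16}$$
for every $p=G^*_\pi\xi$ with $\pi$ regular and $\|\xi\|_{\mathcal M}\le M$.

Otherwise, there are $p^k=G^*_{\pi^k}\xi^k$ that violate (16) with $L=k$. We may assume that $\xi^k$ converges weakly-$*$ and that $p^k\rightharpoonup p$. By Theorem 3.3, $\int(p^k)^+\to\int p^+$. Choose a Lipschitz function $\theta':\bar\Omega\to[0,1]$ with $\int\theta'p>\int p^+-\eta$. For large $k$, we have $\theta'\in\Theta_k$ and $\int\theta'p^k>\int(p^k)^+-\eta$, a contradiction.

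For a maximizer $\theta$, (16) reads
$$\int_\Omega(1-\theta)p^++\int_\Omega\theta p^-\le\eta. \tag{17}$$

By (3), all the functions $\Gamma$ in the statement lie in a fixed bounded subset of $L^{n'}(\Omega)^l$. By approximation, it therefore suffices to treat nonnegative $\psi\in C^\infty(\bar\Omega)^l$. Lemma 4.1 gives a regular $\alpha$ such that the functions $w_\psi=G_\alpha(\alpha\cdot\psi)$ satisfy
$$\langle\sigma,w_\psi\rangle\le\langle\mu,\psi\rangle+\varepsilon/2\quad\forall\,\psi\in\Psi.$$
Here $0\le w_\psi\in Y_\beta$, and $w_\psi$ does not depend on $L,\nu,\theta$ or $\xi$. Since $\alpha\cdot(\psi-Aw_\psi)=0$,
$$\pi\cdot\psi=A^\pi w_\psi+\theta\,\nu\cdot(\psi-Aw_\psi).$$
Let $C_\Psi=\max_{\psi,j}\|\psi_j-A_jw_\psi\|_\infty$. Lemma 4.2 and (17) yield
$$-\langle\Gamma,\psi\rangle\le\int_\Omega p^-\,\pi\cdot\psi\le\langle\sigma,w_\psi\rangle+C_\Psi\eta\le\langle\mu,\psi\rangle+\varepsilon/2+C_\Psi\eta .$$
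It remains to take $\eta=\varepsilon/(2+2C_\Psi)$ and the corresponding $L$. $\square$

**Theorem 4.4.** *Assume (A1) and (A2). Let $u^*$ be feasible for (1), and put $\sigma=\sum_{i\in\mathcal I}\xi_i^-$. The following statements are equivalent.*

*(i) $u^*$ is B-stationary.*

*(ii) For every $\mu\in\mathcal O(\sigma;r^*)$, there is a C-multiplier $(\lambda,\Gamma)$ at $u^*$ with $\Gamma\ge-\mu$ a.e.*

**Proof.** For all $\lambda\in\Lambda$, we have $\xi_\lambda\ge-\sigma$ and $\|\xi_\lambda\|_{\mathcal M}\le M:=1+\max_i\|\xi_i\|_{\mathcal M}$.

(ii)$\Rightarrow$(i). Let $h\in U_{ad}-u^*$ and $w=S'(r^*;Bh)$. By (4), there is $\mu\in\mathcal O(\sigma;r^*)$ with $\langle\sigma,w\rangle=\langle\mu,Bh\rangle$. Take $(\lambda,\Gamma)$ from (ii). By (5) and (7), $\Gamma+\mu\in\mathcal O(\xi_\lambda+\sigma;r^*)$. Hence (4) gives
$$\langle\xi_\lambda+\sigma,w\rangle\ge\langle\Gamma+\mu,Bh\rangle.$$
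Subtracting and using (6), we obtain $\langle\xi_\lambda,w\rangle+\ell_\lambda(h)\ge0$. This implies (8).

(i)$\Rightarrow$(ii). Fix $\mu\in\mathcal O(\sigma;r^*)$. Let $(h_i)_{i\ge1}$ be dense in $U_{ad}-u^*$, with $h_1=0$. Let $(\psi_i)_{i\ge1}$ be dense in the nonnegative cone of $L^n(\Omega)^l$. In Steps 1–3, the integer $k\ge1$ is fixed, and the constants $C$ do not depend on it.

*Step 1. Choice of the parameters.* For $a\in\Lambda_k$, put $h(a)=\sum_{i\le k}a_ih_i\in U_{ad}-u^*$. By Lemma 2.1(iii), there is $s\in(0,1]$ such that
$$\|S(r^*+sBh(a))-y^*-sS'(r^*;Bh(a))\|_\infty\le s/k\quad\forall\, a\in\Lambda_k.$$
Set $t=s/k$. For $i\le k$, choose $\tilde r^{\,i}\in C^\infty(\bar\Omega)^l$ with $\|\tilde r^{\,i}-r^*-sBh_i\|_n\le t$, and define
$$\tilde r(a)=\sum_{i\le k}a_i\tilde r^{\,i},\qquad y_a=S_t(\tilde r(a)),\qquad F_a=Ay_a-\tilde r(a),\qquad\nu_a=\nu(F_a;t).$$
These functions depend continuously on $a$ in the supremum norm. By (11) and Lemma 2.1(i),
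$$\|\tilde r(a)-r^*-sBh(a)\|_n\le t,\qquad\|y_a-y^*-sS'(r^*;Bh(a))\|_\infty\le Ct. \tag{18}$$
Let $N=\max_{a,j}\|(F_a)_j\|_\infty$. Take $\alpha$ and $L$ from Lemma 4.3, applied with
$$\Psi=\{F^*,\psi_1,\dots,\psi_k\},\qquad\varepsilon=t/(1+N).$$

*Step 2. A fixed point.* For $(a,\lambda,\theta)$ in the compact convex set $Z=\Lambda_k\times\Lambda\times\Theta_L$, put
$$\pi=\theta\nu_a+(1-\theta)\alpha,\qquad p=G_\pi^*\xi_\lambda,\qquad\Gamma=p\pi.$$
Assign to $(a,\lambda,\theta)$ the set of all $(a',\lambda',\theta')\in Z$ such that

- $a'$ minimizes $\langle\Gamma,Bh(a')\rangle+\ell_\lambda(h(a'))$;
- $\lambda'$ maximizes $\langle\xi_{\lambda'},y_a-y^*\rangle+s\,\ell_{\lambda'}(h(a))$;
- $\theta'$ maximizes $\int_\Omega\theta'p$.

The three functions are affine in the primed variables. They are continuous on $Z\times Z$, because $G_\pi$ depends continuously on $\pi$. The correspondence therefore has a closed graph and nonempty convex values. By the Kakutani–Fan–Glicksberg theorem [7], it has a fixed point $(a,\lambda,\theta)$. At this point, (15) holds.

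*Step 3. Estimates at the fixed point.* Put
$$P=\langle\xi_\lambda,y_a-y^*\rangle+s\,\ell_\lambda(h(a)),\qquad Q=\langle\Gamma,Bh(a)\rangle+\ell_\lambda(h(a)).$$
The maximality of $\lambda$, together with (8) and (18), gives $P\ge-Ct$. The minimality of $a$ and $h_1=0$ give $Q\le0$.

By (9), $F_a\ge0$ and $\nu_a\cdot F_a\le t\ln l$. Hence (3) and (15) yield
$$\langle\Gamma,F_a\rangle\le\int_\Omega p^+\,\pi\cdot F_a\le t\ln l\,\|p\|_1+N\int_\Omega(1-\theta)p^+\le Ct.$$
By (2),
$$\langle\xi_\lambda,y_a-y^*\rangle=\langle\Gamma,F_a\rangle-\langle\Gamma,F^*\rangle+\langle\Gamma,\tilde r(a)-r^*\rangle.$$
Combining these relations with (18), we find $-Ct\le P\le Ct-\langle\Gamma,F^*\rangle+sQ$. Thus
$$\langle\Gamma,F^*\rangle-sQ\le Ct. \tag{19}$$

Since $Q\le0$, (19) gives $\langle\Gamma,F^*\rangle\le Ct$. Since $\langle\mu,F^*\rangle=0$, (15) gives $\langle\Gamma,F^*\rangle\ge-t$. Inserting this in (19) yields $Q\ge-Ct/s=-C/k$.

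Write $(\lambda^k,\Gamma^k)$ for the pair just constructed. By the minimality of $a$ and by (15), for all $i\le k$,
$$\langle\Gamma^k,Bh_i\rangle+\ell_{\lambda^k}(h_i)\ge-\frac Ck,\qquad\langle\Gamma^k+\mu,\psi_i\rangle\ge-\frac1k,\qquad\langle\Gamma^k,F^*\rangle\le\frac Ck. \tag{20}$$

*Step 4. Passage to the limit.* Along a subsequence, $\lambda^k\to\lambda\in\Lambda$ and $\Gamma^k\rightharpoonup\Gamma$ in $L^{n'}$. Each $\Gamma^k$ has the form $(G^*_{\pi^k}\xi_{\lambda^k})\pi^k$ with $\pi^k$ regular. Hence (5) holds, and Theorem 3.3 gives $\Gamma_i\Gamma_j\ge0$ a.e.

By density, (20) gives (6), $\Gamma\ge-\mu$ and $\langle\Gamma,F^*\rangle\le0$. On $\{F_j^*>0\}$, we have $\Gamma_j\ge-\mu_j=0$. So all the products $\Gamma_jF_j^*$ are nonnegative, and (7) follows. $\square$

The convex condition $\Gamma\ge-\mu$ and the sign condition of Theorem 3.3 both survive the weak limit. When $\mu$ uses only one index at each point, they together force the M-condition.

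**Corollary 1.** *Assume (A1) and (A2). Let $u^*$ be a local minimizer of (1), or more generally a B-stationary point. Let $j:\Omega\to\{1,\dots,l\}$ be any measurable function with $F^*_{j(x)}(x)=0$ a.e. Then there is a multiplier $(\lambda,\Gamma)$ such that, for a.e. $x\in\Omega$,*
$$\Gamma(x)\ge0\qquad\text{or}\qquad\Gamma_i(x)=0\ \ \forall\, i\ne j(x).$$
*In particular, $u^*$ has an M-multiplier. If MFCQ holds, which is always the case for $m=0$, then $u^*$ is M-stationary.*

**Proof.** By Lemma 2.1(ii), there is $\mu\in\mathcal O(\sigma)$ with $\mu_i(x)=0$ for $i\ne j(x)$. It belongs to $\mathcal O(\sigma;r^*)$. The C-multiplier from Theorem 4.4 satisfies $\Gamma_i(x)\ge0$ for $i\ne j(x)$. If $\Gamma_{j(x)}(x)<0$, the C-condition forces these components to vanish. Otherwise $\Gamma(x)\ge0$. Finally, a function $j$ always exists: take the smallest active index. $\square$

**Remark 1.** The construction in Theorem 4.4 uses the point $u^*$. It proves an optimality condition and is not an algorithm for finding M-stationary points.

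## 5. Examples

The first example shows that the conclusions of Theorem 3.4 and Corollary 1 cannot be raised to the next stationarity concept. In both examples, $\tau\in Y$ is the positive solution of $-\Delta\tau=1$.

**Example 1.** Let $l=2$, $m=0$ and $A_1=A_2=-\Delta$. Let $U=H^N(\Omega)$ with $N>n/2+1$, and put $r^k(u)=r(u)=(u,-u)$. The state equation is $-\Delta y=|u|$. For $c\in\mathbb R$, consider
$$f(y,u)=-\int_\Omega y+c\int_\Omega\tau u+\|u\|_U^2 .$$
The reduced objective is $\int\tau(cu-|u|)+\|u\|_U^2$. At $u^*=0$, both indices are active everywhere, and (5) and (6) become
$$\Gamma_1+\Gamma_2=-\tau,\qquad\int_\Omega(\Gamma_1-\Gamma_2+c\tau)v\ge0\quad\forall\, v\in U_{ad}.$$

(a) Let $c=0$ and $U_{ad}=U$. The regularized equation is $-\Delta y=t\ln(2\cosh(u/t))$. The pair $(y,u)=((t\ln2)\tau,0)$ is an exact KKT point, with $p=-\tau$. The only multiplier at the limit is $\Gamma=(-\tau/2,-\tau/2)$. So the limit is C-stationary but not M-stationary.

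(b) Let $c=1$ and $U_{ad}=\{u\ge0\}$. The reduced objective equals $\|u\|_U^2$, so $u^*=0$ is the unique global minimizer. Since $\Gamma_1+\Gamma_2<0$, it is not S-stationary.

(c) Let $c=1$ and $U_{ad}=U$. The only multiplier is $\Gamma=(-\tau,0)$, so $u^*=0$ is M-stationary. Condition (ii) of Theorem 4.4 fails for $\mu=(0,\tau)$, and $h=-1$ is indeed a descent direction.

The second example shows that Theorem 3.3 is not a consequence of strong compactness.

**Example 2.** Let $A_1=-\Delta$ and $A_2=-2\Delta$, let $\xi$ be Lebesgue measure, and put $\pi^k=(\cos^2kx_1,\sin^2kx_1)$. Then
$$p^k=\frac{\tau}{1+\sin^2kx_1}\rightharpoonup p=\frac{\tau}{\sqrt2},\qquad p^k\pi^k\rightharpoonup p\,(2-\sqrt2,\ \sqrt2-1).$$
No subsequence of $p^k$ converges strongly. The limit multiplier still has components of one sign, but its policy differs from the weak limit $(1/2,1/2)$ of $\pi^k$.

## 6. Conclusion

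Under (A1) and (A2), the pointwise stationarity theory of MPVCC extends to uniformly elliptic Bellman equations with convex control constraints, in Fritz John form when joint inequalities are present. Strong limits of the inexact log-exponential method have C-multipliers. Local minimizers have M-multipliers with any prescribed active branch, and B-stationarity has an exact description by multipliers. Uniform ellipticity is used throughout, most notably in the Harnack inequality that prevents cancellation of signs. Degenerate operators and controls in the coefficients are not treated here.
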